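# The Complexity of Density Propagation in Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of computing the transient probability density function (PDF) of a stochastic nonlinear system grows with the state dimension $n$. Cost is the number of drift evaluations, and the drift is only assumed to be Lipschitz. We prove that the PDF can be computed at a sample point, with relative error and failure probability $\varepsilon$, from $\exp(O(n^{1/4}\log^5(n/\varepsilon)))$ evaluations. We also prove that $\exp(\Omega(n^{1/4}))$ evaluations are necessary once $\varepsilon\le n^{-4}$. At that accuracy, every method that returns the PDF as a function needs exponentially many evaluations. Probability weighted point clouds thus escape a curse of dimensionality that function approximation cannot, and the optimal exponent is $1/4$.

## I. Introduction

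Let the state $X_t\in\mathbb R^n$ solve the Itô stochastic differential equation
$$dX_t=f(X_t,t)\,dt+dW_t,\qquad X_0\sim\mathcal N(0,I),\qquad 0\le t\le1. \tag{1}$$
Its PDF obeys the Fokker–Planck–Kolmogorov (FPK) equation
$$\partial_t\rho_t=-\operatorname{div}(\rho_tf)+\tfrac12\Delta\rho_t. \tag{2}$$
We write $\rho=\rho_1$. Sampling from $\rho$ has polynomial cost, but likelihood evaluation and filtering also ask for its values.

Caluya and Halder [1] proposed to avoid the curse of dimensionality in (2) by giving up grids and function approximation. They propagate a cloud of sample points, each weighted by the value of the PDF there. They prove that the inner iteration of their weight update converges, but do not bound the cost of accurate weights in terms of $n$. This leaves a basic question: *can a weighted point cloud beat the curse of dimensionality, and by how much?* We answer it in the oracle model, in which that curse is usually defined [2] and sampling algorithms are compared [3].

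For general Lipschitz drifts we know of no earlier bound that is subexponential in $n$. The mesh-free gradient flow scheme of [4] has a space discretization error of order $N^{-1/(2n)}$ with $N$ points. Monte Carlo density estimators [5], [6] converge at the usual rate in fixed dimension, but come with no subexponential variance bound. The closest work is Baliga's [7]. It shows that $n^{\Theta(\sqrt n)}$ samples learn a law to constant total variation error, and that exponentially many are needed at error $n^{-1/2}$. It assumes bounds on the Hessian of the log-density and on posterior covariances, which we do not have for (2). The related hardness results [8], [9] for scores rest on computational conjectures.

The main idea is a balance of two costs. With about $e^k$ evaluations one can learn the law of the state blurred by noise of variance $1/k$. The drift in the last $1/k$ units of time is then unresolved. A change of coordinates, computable at any single point, removes it up to a likelihood ratio of about $\exp(n/k^3)$, which importance sampling can correct. The costs agree at $k=n^{1/4}$. The lower bound realizes the same balance, by hiding information on sheets of probability mass just before they merge.

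Section II states the results. Section III gives the algorithm and its analysis, and Section IV proves the lower bounds. Extensions and conclusions follow in Sections V and VI.

*1) Notations:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and TV for total variation distance. Unless stated otherwise, $Z,Z'$ are fresh standard Gaussian vectors, with PDF $\gamma$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $\varepsilon$. A random vector $V$ has Poincaré constant $\kappa$ if $\operatorname{Var}F(V)\le\kappa\,\mathbb E|\nabla F(V)|^2$ for smooth $F$. If $g$ is $K$-Lipschitz, then $g(Z)$ has Poincaré constant $K^2$.

*2) Preliminaries:* Besides standard Gaussian estimates, we use four facts.

- **(P1)** [10] If $\mathbb E|V|^2<\infty$, then $I(V;V+Z)=\frac12\int_0^1\operatorname{mmse}_s(V)\,ds$, where $\operatorname{mmse}_s(V)=\mathbb E|V-\mathbb E[V\mid\sqrt sV+Z]|^2$.
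- **(P2)** [11] The PDF $p$ of $V+Z$ satisfies $|\nabla\log p(y)|\le3|y|+4\mathbb E|V|$.
- **(P3)** [12] Suppose a weakly continuous curve of probability measures solves a possibly degenerate FPK equation, with coefficients integrable along the curve. Then it is the curve of marginals of a solution of the associated martingale problem.
- **(P4)** [13] There is a random partition of $\mathbb R^k$ into countably many cells of diameter at most $D$ with two properties. It cuts a given ball of radius $r$ with probability at most $4kr/D$. It separates given points $v,v'$ with probability at most $C\sqrt k|v-v'|/D$. (Assign each point to the first ball covering it in a Poisson stream of balls of diameter $D$.)

## II. Problem and Main Results

**Definition 1 (Drift class).** For $L\ge1$, $\mathcal F_n(L)$ is the set of Borel drifts that are $L$-Lipschitz in $x$ and satisfy $|f(0,t)|\le L\sqrt n$.

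**Definition 2 (Cost and accuracy).** An algorithm is randomized and evaluates $f$ at adaptively chosen points $(x,t)$. Its *cost* is the largest number of evaluations it makes. Other computation is free. Given $X_1$, its output $\hat\rho$ is an *$\varepsilon$-accurate weight* if $|\hat\rho/\rho(X_1)-1|\le\varepsilon$ with probability at least $1-\varepsilon$.

**Theorem 1.** *Let $n\ge2$ and $0<\varepsilon<1/2$. There is an algorithm of cost at most $\exp(C_Ln^{1/4}\log^5(n/\varepsilon))$ that maps a point $x$ to a number $\hat\rho(x)$ such that*
$$\int\mathbb E|\hat\rho(x)-\rho(x)|\,dx\le\varepsilon^2\qquad\text{for all }f\in\mathcal F_n(L).$$
*By Markov's inequality, $\hat\rho(X_1)$ is an $\varepsilon$-accurate weight.*

**Theorem 2.** *There are absolute constants $L_0,c$ such that the following holds for large $n$. Every algorithm of cost at most $\exp(cn^{1/4})$ has, for some $f\in\mathcal F_n(L_0)$,*
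$$\mathbb P\big(\hat\rho/\rho(X_1)\notin[\tfrac12,2]\big)>n^{-4}.$$
*This holds even if the algorithm is given the whole trajectory $X$ and its noise $W$.*

Hence, for fixed $L\ge L_0$ and $q\ge4$, the optimal cost of an $n^{-q}$-accurate weight is
$$\exp\big(n^{1/4+o(1)}\big).$$
It is essential in Theorem 1 that the evaluations depend on the point $x$.

**Proposition 3.** *For large $n$, every algorithm of cost at most $2^{n-2}$ that returns a function $\hat\rho$ has $\mathbb E\|\hat\rho-\rho\|_{L^1}\ge cn^{-3}$ for some $f\in\mathcal F_n(1)$.*

## III. Framework

Constants in this section may depend on $L$.

### A. Learning a Blurred Law

We first show that moments identify a blurred law. Polynomial approximation of scores [14] and moment fitting [7] have served this purpose under other hypotheses.

**Lemma 4.** *Let $r\ge1$, and let $V,V'\in\mathbb R^p$ have Poincaré constant $1/(2r+2)$. Let $M\ge2$ bound $p$, $r$, $\mathbb E|V|^2$ and $\mathbb E|V'|^2$. If their moments of degree at most $2r$ differ by at most $\vartheta$, then*
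$$\operatorname{TV}(V+Z,V'+Z)^2\le2^{-r}M+M^{Cr}\vartheta.$$

*Proof.* Fix $s\in(0,1]$, and put $U=\sqrt sV$ and $Y=U+Z$. Let $Q$ minimize $R(Q)=\mathbb E|V-Q(Y)|^2$ over polynomial maps of degree at most $r$. We claim that
$$R(Q)\le\operatorname{mmse}_s(V)+2^{-r}M. \tag{3}$$

Let $\varphi$ be the $i$th component of $\mathbb E[V\mid Y=\cdot\,]-Q$. It is orthogonal to polynomials in $Y$ of degree at most $r$, and it grows polynomially by (P2). Put
$$F(u)=\mathbb E\varphi(u+Z),\qquad b_j=\mathbb E\|\nabla^jF(U)\|_F^2/j!.$$
The Hermite expansion in $Z$ gives $\sum_jb_j=\mathbb E\varphi(Y)^2$.

For $d\le r$, choose a polynomial $P$ of degree at most $d$ with $\mathbb E\nabla^j(F-P)(U)=0$ for all $j\le d$. This system is triangular. Orthogonality of $\varphi$ to $e^{-\Delta/2}P$ reads
$$\sum_{j\le d}\mathbb E\langle\nabla^jF(U),\nabla^jP(U)\rangle/j!=0.$$
Pythagoras' theorem and repeated use of the Poincaré inequality then give
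$$\sum_{j\le d}b_j\le\sum_{j\le d}\frac{\mathbb E\|\nabla^j(F-P)(U)\|_F^2}{j!}\le b_{d+1}\sum_{j\le d}\Big(\frac{d+1}{2r+2}\Big)^{d+1-j}\le b_{d+1}.$$
So the partial sums at least double, and $b_0\le2^{-r}\mathbb E\varphi^2$. Since $\mathbb E\varphi^2=\mathbb E[F(U)V_i]\le(b_0\mathbb EV_i^2)^{1/2}$, we get $\mathbb E\varphi^2\le2^{-r}\mathbb EV_i^2$. Summing over $i$ proves (3).

Next, $\mathbb E|Q(Y)|^2\le M$, so some $u$ with $|u|^2\le4M$ has $\mathbb E|Q(u+Z)|^2\le2M$. Expanding in Hermite polynomials about $u$ bounds the coefficients of $Q$ by $M^{Cr}$. Define $R',Q'$ from $V'$ in the same way. Then $R$ and $R'$ differ by at most $M^{Cr}\vartheta$ at both $Q$ and $Q'$. As $R(Q)\le R(Q')$, it follows that $R'(Q)\le R'(Q')+2M^{Cr}\vartheta$.

Let $V''$ equal $V$ or $V'$ according to a fair coin. Using $Q$ to estimate $V''$ gives
$$\operatorname{mmse}_s(V'')-\tfrac12\big(\operatorname{mmse}_s(V)+\operatorname{mmse}_s(V')\big)\le2^{-r}M+M^{Cr}\vartheta.$$
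By (P1), the left side integrates to $2I(\text{coin};V''+Z)$. By Pinsker's inequality, this is at least the squared TV distance. ∎

**Lemma 5.** *Let $g:\mathbb R^m\to\mathbb R^p$ be $K$-Lipschitz, with $K\ge1$ and $M\ge\max(2,m,p,K)$. From $\exp(CK^2\log^4M)$ evaluations of $g$ one can find a $K$-Lipschitz $\hat g$ with $\hat g(0)=g(0)$ and*
$$\mathbb E\operatorname{TV}\big(g(Z)+Z',\ \hat g(Z)+Z'\big)\le1/M.$$

*Proof.* Assume $g(0)=0$. Set
$$r=\lceil13\log_2M\rceil,\qquad\theta=\frac1{K^2(2r+2)},\qquad D=\lceil C_0r\theta^{-1}\log M\rceil,$$
with $C_0$ large. Consider the vector of coefficients $\mathbb E[H_\alpha(Z)g(Z)^\beta]$ for $|\alpha|\le D$ and $|\beta|\le2r$, where the $H_\alpha$ are the orthonormal Hermite polynomials. We have $\mathbb EH_\alpha^4\le9^D$ and $\mathbb Eg^{4\beta}\le M^{Cr}$. Hence $M^{CD}$ samples estimate this vector within distance $M^{-D}$, with probability at least $1-M^{-3}$. This is the stated cost.

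Choose $\hat g$ to fit the estimate within $M^{-D}$ of the best fit among $K$-Lipschitz maps vanishing at $0$. A countable dense family of such maps suffices. When the estimate is good, the coefficient vectors of $g$ and $\hat g$ differ by at most $3M^{-D}$.

Write $Z=\sqrt{1-\theta}\,\eta+\sqrt\theta\,\eta'$ with independent standard Gaussians. Conditioning on $\eta$ multiplies Hermite coefficients of degree $j$ by $(1-\theta)^{j/2}$. Thus
$$\sum_{|\beta|\le2r}\mathbb E_\eta\big|\mathbb E[g^\beta-\hat g^\beta\mid\eta]\big|^2\le9M^{-2D}+(1-\theta)^DM^{Cr}\le M^{-(C_0-C)r}.$$
Given $\eta$, both $g(Z)$ and $\hat g(Z)$ have Poincaré constant $1/(2r+2)$. Their conditional second moments are at most $M^7$ when $|\eta|\le M^2$, which fails with probability at most $M^{-3}$. Apply Lemma 4 conditionally, with $M^7$ in place of $M$, and average. For large $C_0$, the expected distance is at most $2M^{-3}+M^{-5/2}\le1/M$. ∎

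### B. Change of Coordinates

Define
$$\Psi^\tau(x)=x-\int_{1-2\tau}^1\mathbb Ef(x+\sqrt{1-t}\,Z,t)\,dt. \tag{4}$$
For $4L\tau\le1$ this is a bi-Lipschitz bijection. It resembles Zvonkin's transformation [15], but comes from the forward heat equation. The next lemma produces the cubic power of $\tau$.

**Lemma 6.** *Let $4\tau\le\ell\le1$, $4L\tau\le1$ and $0<\delta<1/e$. Let $G$ be a random vector such that $(G,X_{1-\ell})$ is independent of the later increments of $W$. Put $U=X_{1-2\tau}+\sqrt\tau Z$, and let $(G',U')$ be within TV distance $\delta'$ of $(G,U)$. Then for every Borel set $\mathcal A$,*
$$\mathbb P\big((G,\Psi^\tau(X_1))\in\mathcal A\big)\le2e^{2\lambda}\,\mathbb P\big((G',U'+\sqrt\tau Z')\in\mathcal A\big)+2\delta+2\delta',$$
*where $\lambda=C(1+n\tau^3/\ell)\log(1/\delta)$.*

*Proof.* We may mollify $f$ after time $t_0=1-\ell$. Indeed, the inequality is equivalent to its version for continuous test functions with values in $[0,1]$, which passes to the limit.

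*Step 1: the score.* Let $p_t$ be the PDF of $X_t$ given $X_{t_0}$, and let $s_t=\nabla\log p_t$. Put
$$\Theta_r=\frac{I-(r-t_0)Df(X_r,r)}{t-t_0}.$$
Perturbing $W$ in the direction $\int\Theta_ru\,dr$ moves $X_r$ by $(r-t_0)u/(t-t_0)$ to first order. Gaussian integration by parts, as in [16], therefore gives
$$s_t(X_t)=-\mathbb E\Big[\int_{t_0}^t\Theta_r^\top dW_r\,\Big|\,X_t,X_{t_0}\Big].$$
Consequently, for $t\ge1-2\tau$ and $q\ge2$,
$$\|s_t(X_t)\|_{L^q}+\|f(X_t,t)\|_{L^q}\le C\sqrt{qn/\ell}. \tag{5}$$

*Step 2: the transformed equation.* Let $\chi$ solve $\partial_t\chi=\frac12\Delta\chi+f$ with $\chi_{1-2\tau}=0$. Put $\Psi_t=\mathrm{id}-\chi_t$ and $A=D\chi_t$, so that $\Psi_1=\Psi^\tau$. For unit vectors $u$,
$$\|A\|\le2L\tau,\qquad\|\partial_uA\|_F\le C\sqrt\tau,\qquad|\Delta\chi|+|\nabla\operatorname{div}\chi|\le C\sqrt{n\tau}. \tag{6}$$
To see this, let $F=\mathbb Ef(\cdot+\sqrt vZ,r)$. Then $\partial_uDF=v^{-1/2}\mathbb E[\partial_uf\,Z^\top]$ has Frobenius norm at most $Lv^{-1/2}$, by Bessel's inequality. Also $\Delta F=v^{-1/2}\mathbb E[Df\,Z]$ has norm at most $L\sqrt{n/v}$. Integrate in time, and use $|\partial_u\operatorname{div}\chi|\le\sqrt n\|\partial_uA\|_F$.

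Since $\partial_u\log\det(I-A)=-\operatorname{tr}((I-A)^{-1}\partial_uA)$, (6) also gives
$$|\nabla\log\det(I-A)+\nabla\operatorname{div}\chi|\le C\tau^{3/2}\sqrt n. \tag{7}$$

Let $\Omega=(A-A^\top)/2$. Its row-wise divergence is $\operatorname{div}\Omega=(\Delta\chi-\nabla\operatorname{div}\chi)/2$. By antisymmetry, $\operatorname{div}(p_t\Omega)$ is divergence free. Hence $p_t$ is transported by the velocity field
$$b=f-\tfrac12s_t+\operatorname{div}\Omega+\Omega s_t.$$
The push-forward of $p_t$ by $\Psi_t$ therefore solves (2) with a drift $e_t$ in place of $f$, where
$$e_t\circ\Psi_t=\partial_t\Psi_t+(I-A)b+\tfrac12(I-A)^{-\top}\big(s_t-\nabla\log\det(I-A)\big).$$
In this expression, replace the two matrix factors by $I$, drop $\Omega s_t$, and replace $\nabla\log\det(I-A)$ by $-\nabla\operatorname{div}\chi$. What remains is
$$\big(-\tfrac12\Delta\chi-f\big)+\big(f-\tfrac12s_t+\operatorname{div}\Omega\big)+\tfrac12\big(s_t+\nabla\operatorname{div}\chi\big)=0.$$
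By (6) and (7), the errors made in these replacements give
$$|e_t\circ\Psi_t|\le C\tau\big(|f|+|s_t|+\sqrt n\big). \tag{8}$$

*Step 3: delaying the drift.* Apply (P3), with $(G,X_{t_0})$ as frozen coordinates. We obtain a process $dY_t=e_t\,dt+dB_t$ on $[1-2\tau,1]$ such that $(G,Y_t)$ has the law of $(G,\Psi_t(X_t))$. Here $e_t$ now denotes the drift along $Y$, and $B_{1-2\tau}=0$.

We realize $U$ as $Y_{1-2\tau}+B_{1-\tau}$. Then
$$Y_1=U+\int_{1-\tau}^1\tilde e_t\,dt+B_1-B_{1-\tau},\qquad\tilde e_t=e_t+e_{t-\tau},$$
and $\tilde e$ is adapted. By (5), (8) and Markov's inequality with $q=2\log(1/\delta)$, we have $\int|\tilde e|^2\le\lambda$ except with probability $\delta$.

Stop $\tilde e$ when this integral reaches $\lambda$, and remove it by Girsanov's theorem. The law of $(G,U)$ is unchanged. The Girsanov density is at least $e^{-2\lambda}$ except with probability $e^{-\lambda}\le\delta$. So for every Borel set $\mathcal B$,
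$$\mathbb P((G,U,Y_1)\in\mathcal B)\le e^{2\lambda}\,\mathbb P((G,U,U+\sqrt\tau Z')\in\mathcal B)+2\delta.$$
Finally, restrict $(G,U)$ to the set where the density of $(G',U')$ is at least half its own. The complement has probability at most $2\delta'$, and the lemma follows. ∎

The delay in Step 3 is what keeps $\delta'$ from being multiplied by $e^{2\lambda}$.

### C. Algorithm

Let $\delta=c_0\varepsilon^3/n$ with $c_0$ small, and let $J=\lceil\log_2(n/\delta^2)\rceil$. Let $k$ be the least power of two above $4Ln^{1/4}$, and put $\tau_j=2^{-j-1}/k$. Let $h$ be the largest power of two below $\delta^2\tau_J/n$.

We simulate (1) by the Euler–Maruyama scheme $\hat X$ with step $h$, evaluating the drift at an independent uniform time within each step. The time quadrature errors are martingale differences, so Grönwall's inequality gives
$$\mathbb E|\hat X_t-X_t|^2\le Cnh\quad\text{at grid times.} \tag{9}$$

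*1) Revealing the noise.* We reveal the noise gradually, as in stochastic localization [17]. Let $\omega^i$ collect the normalized grid increments of $W$ in $[1-2^{-i},1-2^{-i-1}]$, with $X_0$ included in $\omega^0$. Using fresh standard Gaussians $N_j$, set
$$V_0=\omega^0,\qquad\eta_j=\frac{V_j+N_j}{\sqrt2},\qquad V_{j+1}=\Big(\frac{V_j-N_j}{\sqrt2},\ \omega^{j+1}\Big).$$
Then $\eta_0,\dots,\eta_{j-1},V_j$ are independent standard Gaussians. The vector $\eta_{\le j}$ involves no increment after time $1-2^{-j-1}$.

Fix $\eta_{<j}$ and the Euler evaluation times. For $i\le j$, $\omega^i$ is a known vector plus $2^{-(j-i)/2}$ times a block of $V_j$. Moreover, $\hat X_t$ is $C2^{-i/2}$-Lipschitz in $\omega^i$. Hence $\hat X_t$ is $C\sqrt{(j+1)2^{-j}}$-Lipschitz in $V_j$ and the later normalized increments.

*2) The learned densities.* For $j<J$, apply Lemma 5 to
$$g=\big(V_j,\ \hat X_{1-2\tau_j}/\sqrt{\tau_j}\big),\qquad K^2=CkJ,\qquad M=(n/\varepsilon)^C\ge1/\delta.$$
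By (9), after rescaling, this learns the conditional law of $(\eta_j,X_{1-2\tau_j}+\sqrt{\tau_j}Z)$ given $\eta_{<j}$, with mean TV error $C\delta$. Convolve its second component with $\mathcal N(0,\tau_jI)$. Call the resulting positive PDF $\pi_j(\eta_j,y\mid\eta_{<j})$.

For $j=J$, apply Lemma 5 to $g=2^{J/2}\hat X_{1-2^{-J}}$. Removing the drift after time $1-2^{-J}$ costs relative entropy at most $Cn2^{-J}\le C\delta^2$. We thus obtain a PDF $\pi_J(x\mid\eta_{<J})$ within mean TV distance $C\delta$ of the conditional law of $X_1$.

*3) Overall algorithm.* Let $\lambda_j$ be the value of $\lambda$ in Lemma 6 for $\tau=\tau_j$ and $\ell=2^{-j-1}$. Put $\Lambda=\prod_{j<J}(8e^{2\lambda_j}/\delta)$. Then
$$\log\Lambda\le C(J+n/k^3)\log(1/\delta). \tag{10}$$

> **Algorithm 1.** On input $x$, return the mean of $\lceil\Lambda/\delta^2\rceil$ independent copies of the following weight $w$.
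>
> 1. For $j=0,\dots,J-1$:
>    - learn $\pi_j(\cdot,\cdot\mid\eta_{<j})$;
>    - estimate $\Psi^{\tau_j}(x)$ by a Monte Carlo mean $\hat y_j$ of $M^C$ terms;
>    - draw $\eta_j$ from the conditional PDF $q_j=\pi_j(\cdot\mid\hat y_j,\eta_{<j})$.
> 2. Learn $\pi_J(\cdot\mid\eta_{<J})$.
> 3. Set $w=\gamma(\eta_{<J})\,\pi_J(x\mid\eta_{<J})\big/\prod_{j<J}q_j(\eta_j)$.

### D. Convergence

*Proof of Theorem 1.* One weight costs $\exp(CkJ\log^4M)$ evaluations. Together with (10), this gives the stated cost.

Let $\mathbb P$ be the true joint law of $(\eta_{<J},X_1)$, together with independent seeds for the learning and Monte Carlo steps. Write $p$ for its densities, and $p_j$ for the conditional PDF of $\eta_j$ given $(\eta_{<j},X_1)$. We claim that
$$\mathbb P\big(p_j(\eta_j)/q_j(\eta_j)>8e^{2\lambda_j}/\delta\big)\le C\delta. \tag{11}$$

Conditioning on $X_1$ is the same as conditioning on $Y=\Psi^{\tau_j}(X_1)$. Fix the seeds, and put $\pi(\eta_{\le j},y)=\gamma(\eta_{<j})\pi_j(\eta_j,y\mid\eta_{<j})$. Apply Lemma 6 with $G=\eta_{\le j}$ to
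$$\mathcal A=\{p(\eta_{\le j},y)>4e^{2\lambda_j}\pi(\eta_{\le j},y)\}.$$
It gives $\mathbb P(\mathcal A)\le\frac12\mathbb P(\mathcal A)+2\delta+2\delta'$, where $\delta'$ has mean at most $C\delta$ over the seeds. For the marginals, $p(\eta_{<j},Y)<\delta\,\pi(\eta_{<j},Y)$ has probability at most $\delta$. Outside these two events,
$$p_j(\eta_j)\le(4e^{2\lambda_j}/\delta)\,\pi_j(\eta_j\mid Y,\eta_{<j}).$$
Both $\pi_j$ and its $y$-marginal are Gaussian convolutions. By (P2) and Markov's inequality, their logarithms are $M^C$-Lipschitz in $y$ within unit distance of $Y$, except with probability $\delta$. With a larger power of $M$ as the Monte Carlo sample size, replacing $Y$ by $\hat y_j$ changes the right side by a factor of at most $2$, except with probability $\delta$. This proves (11).

Now compare $w$ with the ideal weight
$$w^*=\frac{p(\eta_{<J},x)}{\prod_jq_j}=\rho(x)\prod_j\frac{p_j}{q_j}.$$
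Taking expectations over the algorithm, $\mathbb Ew^*=\rho(x)$. The accuracy of $\pi_J$ gives $\int\mathbb E|w-w^*|\,dx\le C\delta$. By (11),
$$\int\mathbb E\big[w^*\mathbf 1_{\{w^*>\Lambda\rho(x)\}}\big]dx=\mathbb P\Big(\prod_jp_j/q_j>\Lambda\Big)\le CJ\delta.$$
The remaining part of $w^*$ has second moment at most $\Lambda\rho(x)^2$, so its empirical mean has standard deviation at most $\delta\rho(x)$. The integrated error is therefore at most $CJ\delta$, which is below $\varepsilon^2$ for small $c_0$. ∎

## IV. Lower Bounds

We use at most $2n$ coordinates. Padding with drift-free coordinates then gives Theorem 2 in dimensions $2n$ and $2n+1$. For small constants $\theta,\nu$, chosen in that order, put
$$k=\lfloor n^{1/4}\rfloor,\qquad\tau=\theta/k,\qquad\mathcal I=[1-2\tau,1-\tau).$$
Split $\mathcal I$ into $n^2$ equal intervals, whose left ends are the *grid times*. A probability is *negligible* if it decays faster than every power of $n$.

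### A. A Diffusion at Its Decoding Threshold

We need a trajectory whose label can be read robustly during $\mathcal I$, but is ambiguous at time $1$. This is the threshold effect of folded signal sets described by Shannon [18]. The proof is in Appendix A.

**Lemma 7.** *There are absolute constants $L_1,C_1,c_1$ such that, for fixed $\theta,\nu\in(0,\frac12)$ and large $n$, the following exist:*

- *an integer $d\le n/2$ and a drift in $\mathcal F_{d+n}(L_1)$, with solution $\xi$;*
- *open sets $\mathcal U_t$ and locally $C_1/\sqrt n$-Lipschitz maps $\zeta_t:\mathcal U_t\to\mathbb R^d$ for $t\in\mathcal I$, constant in $t$ on each grid interval;*
- *a label $\zeta\in\mathbb R^d\cup\{*\}$ determined by the path $\xi$, with conditional law $w(\cdot\mid x)$ given $\xi_1=x$.*

*For each $x$, the possible labels other than $*$ are at mutual distance at least $1/5$. On an event $E$ of probability at least $c/n$, we have $\zeta\ne*$,*
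$$e^{-2\nu k}\le w(\zeta\mid\xi_1)\le e^{-\nu k},$$
*and for all $t\in\mathcal I$,*
$$\operatorname{dist}(\xi_t,\mathcal U_t^c)\ge1+c_1\tau\sqrt n,\qquad|\zeta_t(\xi_t)-\zeta|\le C_1\sqrt\tau.$$

### B. The Hard Drifts

For each $b\le k^3$, draw independently:

- a $k\times d$ standard Gaussian matrix $G_b$;
- a partition of $\mathbb R^k$ as in (P4), with $D=\sqrt k/100$;
- a uniform sign for each cell.

We call the matrices and partitions the *hash*, and write $\sigma$ for the signs. Let $g_b(z)$ be the sign of the cell containing $G_bz$, multiplied by
$$\min\{1,\ C_2\sqrt k\,\operatorname{dist}(G_bz,\text{complement of that cell})\}.$$
This is a $2C_2\sqrt k$-Lipschitz function of $G_bz$. By (P4), for large $C_2$ and small $\theta$,
$$\mathbb E[g_b(z)g_b(z')]\ge0.8\qquad\text{whenever }|z-z'|\le C_1\sqrt\tau. \tag{12}$$
For $t\in\mathcal I$ and $x\in\mathcal U_t$, set
$$\beta_b(x,t)=\min\Big\{1,\frac{(\operatorname{dist}(x,\mathcal U_t^c)-1)_+}{c_1\tau\sqrt n}\Big\}\,g_b(\zeta_t(x)),$$
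and set $\beta_b=0$ otherwise. Adjoin to $\xi$ the scalar coordinates
$$dy_b=\sqrt\tau\,\beta_b(\xi_t,t)\sin(y_b/\sqrt\tau)\,dt+dW_b. \tag{13}$$

The stacked matrix $G$ has $\|G\|\le3\sqrt n$ outside a negligible event. We discard that event whenever we use this bound. The added drift is $1$-Lipschitz in $y$. Its Lipschitz constant in $x$ is at most
$$\frac{\sqrt{\tau k^3}}{c_1\tau\sqrt n}+6C_1C_2\sqrt{\tau k}\le C.$$
So the full drift lies in the class with an absolute constant $L_0$.

The next lemma is proved in Appendix B. Similar oscillating product densities appear in [7].

**Lemma 8.** *In (13), replace $\beta_b(\xi_t,t)$ by a deterministic function $\beta_t$ supported in $\mathcal I$, with $|\beta_t|\le1$. The PDF at time $1$, divided by that of $\mathcal N(0,2)$, equals $1+u(y)+O(\tau^2e^{|y|})$. Here $u$ is linear in $\beta$, and*
$$u(y)=-\cos(y/\sqrt\tau)\int_{\mathcal I}\beta_te^{-(1-t)/(2\tau)}dt+O\big(\tau^{3/2}(1+|y|)\big).$$

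Write $(x,y)$ for the state at time $1$. Let $\mathcal L_\sigma(y\mid\xi)$ be the product of these ratios over $b$, and put
$$\mathcal Z_\sigma(x,y)=\mathbb E[\mathcal L_\sigma(y\mid\xi)\mid\xi_1=x].$$
Then $\rho(x,y)$ is $\mathcal Z_\sigma(x,y)$ times a factor independent of the hash and signs.

Let $\bar{\mathcal L}$ be the average of $\mathcal L_\sigma$ over $\sigma$. By linearity of $u$, each of its factors is $1+O(\tau^2e^{|y_b|})$ and has mean one under $\mathcal N(0,2)$. Against a density ratio $1+O(\tau e^{|y_b|})$, the tenth power of such a factor has mean $1+O(\tau^3)$. Since $k^3\tau^3\le1$, for any two paths $\xi,\xi'$,
$$\mathbb E\big[\bar{\mathcal L}(y\mid\xi')^{10}\,\big|\,\xi,\sigma,\text{hash}\big]\le C. \tag{14}$$

### C. Proof of Theorem 2

Suppose an algorithm of cost at most $e^{\nu k/4}$ errs with probability at most $n^{-4}$ on every drift in the class. On our random drifts it errs with probability at most $2n^{-4}$.

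*Step 1: light labels are hard to find.* Call $\zeta'\ne*$ *light* if $w(\zeta'\mid x)\le e^{-\nu k}$. Let $\mathcal C(\zeta')$ consist, for all $b$, of the cells meeting the ball of radius $D$ about $G_b\zeta'$. A point $(v,t)$ *touches* $\zeta'$ if $v\in\mathcal U_t$ and $|G_b(\zeta_t(v)-\zeta')|\le3D$ for some $b$.

Let $\mathcal T(\zeta')$ be the set of paths that touch $\zeta'$ at a grid time, or that move by more than $1$ within a grid interval. The second possibility is negligible. The signs in $\mathcal C(\zeta')$ do not affect the drift at a point that does not touch $\zeta'$. Nor do they affect it along a path outside $\mathcal T(\zeta')$. Indeed, where $\beta_b\ne0$, a unit move stays in $\mathcal U_t$ and changes $G_b\zeta_t$ by at most $3C_1\le D$.

Let $m_*$ be the supremum, over $b$ and over balls of radius $3D$, of the $w(\cdot\mid x)$-mass of light labels that $G_b$ maps into the ball. Two independent labels coincide and are light with probability at most $e^{-\nu k}$. Two distinct labels have $G_b$-images within $6D$ with probability at most $\mathbb P(\chi_k^2\le0.09k)\le e^{-k/2}$. Hence $\mathbb Em_*^2\le2k^3e^{-\nu k}$.

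Each point touches light labels of total mass at most $k^3m_*$. So if $\zeta'\sim w(\cdot\mid x)$ is, given $x$, independent of the hash and of a list of at most $e^{\nu k/4}$ points, then
$$\mathbb P(\zeta'\text{ is light and is touched by the list})\ \text{is negligible}. \tag{15}$$

*Step 2: a light label can carry most of the density.* Define the *share*
$$S_j(\zeta')=\mathbb P\big(\xi\in\mathcal T(\zeta')\mid x,y_1,\dots,y_j,\sigma,\text{hash}\big),$$
with $\zeta'$ treated as a fixed argument. Call a path *confined* if its functions $\beta_b$ depend only on signs in $\mathcal C(\zeta)$, where $\zeta$ is its own label. We show that on $E$, up to negligible probability,
$$\xi\text{ is confined},\qquad S_0(\zeta)\le0.1,\qquad S_{k^3}(\zeta)\ge0.95. \tag{16}$$

At grid times, $G_b(\zeta_t(\xi_t)-\zeta)$ has Gaussian coordinates of variance at most $C_1^2\tau$. Its norm exceeds $D/2$ with negligible probability, which gives confinement. The bound on $S_0$ follows from (15), applied to the grid points of an independent path with the same endpoint.

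For the last bound, consider the statistic
$$\Phi(z)=-\sum_bg_b(z)\cos(y_b/\sqrt\tau).$$
Given a path in $E$, the terms of $\Phi(\zeta)$ are independent and bounded by one. By Lemma 8, (12) and $\int_1^2e^{-s/2}ds>0.47$, each has mean at least $\tau/6$. By Hoeffding's inequality, $\Phi(\zeta)\ge k^3\tau/12$ except with probability $e^{-c\theta^2k}$.

Let $\mathcal A$ be the event that some label $z\ne*$ with $w(z\mid x)\ge e^{-2\nu k}$ has $\Phi(z)\ge k^3\tau/12$. If the $y_b$ were instead independent $\mathcal N(0,2)$ variables, $\mathcal A$ would have probability at most $e^{2\nu k-c\theta^2k}$. The likelihood ratio with respect to that law is $\mathcal Z_\sigma$, so
$$\mathbb P(\mathcal A,\ \mathcal Z_\sigma\le e^{\nu k})\le e^{3\nu k-c\theta^2k}.$$
This is negligible for small $\nu$. Thus $\mathcal Z_\sigma>e^{\nu k}$ on $E$, up to negligible probability.

On the other hand, $(1-S_{k^3}(\zeta))\mathcal Z_\sigma$ is the contribution of paths outside $\mathcal T(\zeta)$. When $\xi$ is confined, those paths use signs independent of $y$. By (14), this contribution has mean at most $C$ on that event. Markov's inequality completes the proof of (16).

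Up to negligible probability, all $|y_b|\le\frac18\log n$. Lemma 8 then gives $S_{j+1}=(1+o(1))S_j$, so some $S_j(\zeta)$ lies in $[0.9,0.95]$. By pigeonholing, there is a deterministic $j$ with
$$\mathbb P\big(\xi\text{ confined},\ \zeta\text{ light},\ 0.9\le S_j(\zeta)\le0.95\big)\ge50\delta,\qquad\delta=cn^{-7/4}. \tag{17}$$
From now on keep only the first $j$ coordinates (13). The bounds (14) and (15) still hold.

*Step 3: erasing that label.* Draw a second path $\xi'$, with label $\zeta'$, from the conditional law of $\xi$ given $(x,y,\sigma,\text{hash})$. Let $\mathcal E$ be the event that
$$\xi'\text{ is confined},\quad\zeta'\text{ is light},\quad S_j(\zeta')\ge0.9,\quad\xi\notin\mathcal T(\zeta'),\quad\mathcal Z_\sigma\ge\delta,\quad\|G\|\le3\sqrt n.$$
The two paths are conditionally independent with the same law, and $\mathbb P(\mathcal Z_\sigma<\delta)\le\delta$. So (17) gives $\mathbb P(\mathcal E)\ge\delta$.

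Obtain $\sigma'$ from $\sigma$ by redrawing the signs in $\mathcal C(\zeta')$. Let $\mathbb P_*$ be the law under which $\sigma'$ is uniform, the full trajectory follows the drift with signs $\sigma'$, and $\xi'$ is drawn independently given only its endpoint $x$. For every event $\mathcal B$ determined by the hash, $\sigma'$, the trajectory, $\xi'$ and the algorithm's seed,
$$\mathbb P(\mathcal E\cap\mathcal B)\le\delta^{-1}\mathbb E_*\big[\bar{\mathcal L}(y\mid\xi')\mathbf 1_{\mathcal B}\big]\le C\delta^{-1}\mathbb P_*(\mathcal B)^{9/10}. \tag{18}$$
Indeed, relative to its law given $x$, the path $\xi'$ has density $\mathcal L_\sigma(y\mid\xi')/\mathcal Z_\sigma$, and $\mathcal Z_\sigma\ge\delta$ on $\mathcal E$. As $\xi\notin\mathcal T(\zeta')$, the drift along the trajectory is the same for $\sigma$ and $\sigma'$. As $\xi'$ is confined, integrating out the discarded signs turns $\mathcal L_\sigma$ into $\bar{\mathcal L}$. The second inequality follows from Hölder's inequality and (14).

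Take $\mathcal B$ to be the union of three events, all computed with signs $\sigma'$:

1. The algorithm errs.
2. The label $\zeta'$ is light and is touched by a query.
3. The label $\zeta'$ is light and has share above $0.1$.

Under $\mathbb P_*$, the first has probability at most $2n^{-4}$, and the second is negligible by (15). The third has probability at most $10\,\mathbb P_*(\zeta'\text{ light},\,\xi\in\mathcal T(\zeta'))$, which is also negligible. So (18) is at most $C\delta^{-1}n^{-3.6}=o(\delta)$. Errors under $\sigma$ also have probability $o(\delta)$.

Hence, with positive probability, $\mathcal E$ occurs, $\mathcal B$ does not, and the algorithm is correct under $\sigma$. It then receives the same input and answers under $\sigma$ and $\sigma'$, and its output is correct for both. This forces $\mathcal Z_\sigma\le4\mathcal Z_{\sigma'}$. But paths outside $\mathcal T(\zeta')$ contribute equally to both quantities, so $0.9\,\mathcal Z_{\sigma'}\le0.1\,\mathcal Z_\sigma$. This is a contradiction. ∎

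### D. Proof of Proposition 3

Write the state as $(v,y)\in\mathbb R^{n-1}\times\mathbb R$. Give each orthant $O$ of $\mathbb R^{n-1}$ an independent uniform sign $\sigma_O$. Let $v$ have no drift, and let $y$ have the $1$-Lipschitz drift $\sigma_O\min\{1,\min_i|v_i|\}$ for $v\in O$. If $H\in[-1,1]$ is its integral along the path, then
$$a_O:=\int_{O\times\mathbb R}\sin(y)\,\rho=e^{-1}\mathbb E[\mathbf 1_{\{v(1)\in O\}}\sin H].$$

Changing $\sigma_O$ from $-1$ to $1$ never decreases $H$. Each coordinate of $v$ visits $[-1/n,1/n]$ during $[1-n^{-2},1]$ with probability at most $C/n$. So with probability at least $c2^{-n}$, the path ends in $O$ and the change increases $H$ by at least $2n^{-3}$. Thus $a_O$ changes by at least $cn^{-3}2^{-n}$.

At least $2^{n-2}$ orthants are never queried, and their signs remain uniform given the answers. Each contributes at least $cn^{-3}2^{-n}$ to the expected $L^1$ error. ∎

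## V. Extensions

The proof of Theorem 1 uses the initial condition only through moment bounds and its Lipschitz dependence on $\omega^0$. It therefore covers $X_0=\phi(Z)$ for any known $L$-Lipschitz $\phi:\mathbb R^n\to\mathbb R^n$ with $|\phi(0)|\le L\sqrt n$. A constant $\phi$ gives transition densities.

By rescaling, the theorem also covers any fixed horizon and any fixed noise level $\sqrt{2\beta^{-1}}$. For a cloud of $N$ points, replacing $\varepsilon$ by $\varepsilon/N$ makes all weights accurate simultaneously.

## VI. Conclusions

At accuracy $n^{-q}$ with $q\ge4$, attaching PDF values to sample points of a Lipschitz system takes $\exp(n^{1/4+o(1)})$ drift evaluations. Approximating the PDF as a function takes exponentially many. The point cloud representation of [1] thus has a provable advantage, and these bounds determine its size.

The upper bound counts drift evaluations only, and we make no claim about arithmetic cost. The lower bound uses a small failure probability, a large fixed Lipschitz constant, and time-dependent drifts that are not gradients. The optimal exponents at constant accuracy and for gradient drifts are not determined here.

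## Appendix

### A. Proof of Lemma 7

Choose constants $\kappa,\eta,\lambda,a,\alpha$ in that order, each small in terms of the preceding ones. Put $d=\lfloor\alpha n\rfloor$ and $R=e^{\lambda/\alpha}$.

*1) The signal set.* Let $\psi:\mathbb R^d\to\mathbb R^n$ have independent centered Gaussian coordinates with covariance $K(z-z')=e^{-|z-z'|^2/2}$. With positive probability, on the ball of radius $R+2$,
$$\|\nabla^j\psi\|\le C\sqrt n\quad(0\le j\le3),\qquad\big|\langle\psi(z),\psi(z')\rangle/n-K(z-z')\big|\le\eta, \tag{19}$$
with $C$ absolute. The first bound follows from Dudley's inequality, which gives $C\sqrt{n+d\log R}$. The second follows from Bernstein's inequality on a net of $(CR/\eta)^{2d}$ pairs, together with the first. Fix such a $\psi$.

*2) Preparing the state.* Write the state as $(u,v)\in\mathbb R^d\times\mathbb R^n$, starting from the standard Gaussian. Let $z(u)$ be the projection of $Ru/(2\sqrt d)$ onto the ball of radius $R$. Apply the drift $\Lambda(0,a\psi(z(u))-v)$ for a time $h$, and then $\Lambda(-u,0)$ for a time $h$.

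Let $S$ be the resulting state, let $z=z(u_0)$, and identify $\psi$ with $(0,\psi)$. Take $h\le1/4$ small and then $\Lambda$ large, both constant. Variation of constants and Gaussian tail bounds give
$$|u_0|\le2\sqrt d,\qquad|S-a\psi(z)|\le\eta a\sqrt n, \tag{20}$$
except with probability $e^{-cn}$.

Let $\mu$ be the law of $(z,S)$ given (20). We work under $\mu$ until the last paragraph. Every unit ball in $z$ has mass at most $(C/R)^d\le e^{-\lambda n/2}$. Restart the clock and let $\xi_t=S+W_t$.

*3) Labels.* Put $H_x(z')=\langle x,\psi(z')\rangle/(an)$. For $|z|\le R$, say that $x$ *fits* $z$ if the first two derivatives of $H_x-K(\cdot-z)$ have norm below $\kappa$ on the closed ball $B(z,\frac12)$.

In that case $H_x$ is $\frac12$-strongly concave on the ball. Its maximizer $\zeta(x,z)$ lies within $2\kappa$ of $z$, and is $C/(a\sqrt n)$-Lipschitz among points $x$ that fit $z$. If $x$ fits both $z$ and $z'$, there are two cases:

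- If $|z-z'|\le1/4$, the maximizers coincide, and so $|z-z'|\le4\kappa$.
- Otherwise, the maximizers are at least $1/5$ apart.

Except with probability $e^{-cn}$, every $x$ within $\eta a\sqrt n$ of $\{\xi_t:t\le\frac12\}$ fits the true $z$. To see this, write
$$H_x-K(\cdot-z)=\big(H_{x-W_t}-K(\cdot-z)\big)+H_{W_t}.$$
On $B(z,1)$, the first part is at most $C\eta$ and has third derivatives at most $C$, by (19) and (20).

For the second part, the Sudakov–Fernique inequality bounds the expected supremum of $|H_{W_{1/2}}|$ on $B(z,1)$ by $C\sqrt\alpha/a$. Gaussian concentration and Lévy's maximal inequality then give $|H_{W_t}|\le\eta a^2$ there for all $t\le\frac12$, except with probability $e^{-cn}$. Its third derivatives are at most $C/a$. Interpolation along lines bounds the first two derivatives of both parts by $C\eta^{1/3}<\kappa/2$.

*4) The threshold.* Let $\mu_t(\cdot\mid x)$ be the posterior of $(z,S)$ given $\xi_t=x$. Define
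$$\mathrm{Near}(z)=\{|z'-z|\le4\kappa\},\qquad\mathrm{Far}(z)=\{|z'-z|>\tfrac14\}.$$
For each $t\le\frac12$, a posterior draw also fits $\xi_t$, except with probability $e^{-cn}$. So the posterior mass of the non-fitting points, and of the region between Near and Far, is at most $e^{-cn}$, except with probability $e^{-cn}$.

Let $\Gamma_s$ be the posterior log-odds of Near against Far at time $t=1/s$. We have $s\xi_{1/s}=sS+B_s$ for a Brownian motion $B$. If $m_N,m_F$ are the posterior means of $S$ on the two sets, Itô's formula gives
$$d\Gamma_s=\tfrac12\big(|S-m_F|^2-|S-m_N|^2\big)ds+\langle m_N-m_F,dB_s\rangle.$$
By (19) and (20),
$$|S-m_N|\le C\kappa a\sqrt n,\qquad\langle S,S-m_F\rangle\ge(1-e^{-1/32}-C\eta)a^2n.$$
Hence the drift of $\Gamma$ lies in $[ca^2n,Ca^2n]$, and its quadratic variation grows at rate at most $Ca^2n$, with absolute constants.

We have $\Gamma_0\le1-\lambda n/2$. Covering the ball of radius $R$ by at most $e^n$ sets of diameter $4\kappa$ shows that $\Gamma_0\ge-2n$, except with probability $e^{-n}$. Thus, up to negligible probability, $\Gamma_2\le-\lambda n/4$ and $\Gamma_{s_1}>0$ for a large constant $s_1$.

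On a mesh of width $1/n$ in $[2,s_1]$, all increments of $\Gamma$ are at most $\log n$, up to negligible probability. By pigeonholing, some deterministic $T\in[1/s_1,\frac12]$ satisfies
$$\mathbb P\big(1-2\nu k\le\Gamma_{1/T}\le-1-\nu k\big)\ge c/n. \tag{21}$$
Define the label as $\zeta=\zeta(\xi_T,z)$ if $\xi_T$ fits $z$, and as $*$ otherwise. The separation of labels follows from part 3. On the event in (21), the required bounds on $w(\zeta\mid\xi_T)$ hold up to negligible probability, with a constant factor to spare.

*5) The decoder.* For a grid time $t\in[T-2\tau,T-\tau)$, let $\mathcal U_t$ be the open set of $x$ that fit some $z$ with $\mu_t(\mathrm{Near}(z)\mid x)>\frac12$. Set $\zeta_t(x)=\zeta(x,z)$. Two such $z$ are within $8\kappa$ of each other, so $\zeta_t$ is well defined and locally $C_1/\sqrt n$-Lipschitz.

On the event in (21), the drift bound gives $\Gamma_{1/t}\ge cn\tau$ at every grid time, up to negligible probability. Hence
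$$\mu_t(\mathrm{Near}(z)\mid\xi_t)\ge1-e^{-cn\tau}.$$
Moving $x$ by $r$ changes posterior odds by a factor of at most $e^{Cr\sqrt n}$. So a ball of radius $c\tau\sqrt n$ about $\xi_t$ lies in $\mathcal U_t$, and $\zeta_t=\zeta(\cdot,z)$ on it.

Up to negligible probability, the path moves by at most $1$ within each grid interval, and by at most $C\sqrt{n\tau}$ on $[T-2\tau,T]$. This gives the remaining two claims of the lemma.

Removing the conditioning on (20) changes the joint law by $e^{-cn}$ in TV. It therefore changes $w$ by an exponentially small amount outside a negligible event. Finally, precede the construction by the drift $-x/2$ for a time $1-T-2h$. This preserves the standard Gaussian and places the end of the construction at time $1$. ∎

### B. Proof of Lemma 8

Let $y_t$ be the drift-free process, and put $b_t=\sqrt\tau\beta_t\sin(y_t/\sqrt\tau)$. By Girsanov's theorem, the ratio is
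$$\mathbb E\big[e^{U-\frac12\int b_t^2dt}\mid y_1=y\big],\qquad U=\int b_t\,dy_t,\qquad\int b_t^2\,dt\le\tau^2.$$
Given $y_1=y$, we have $dy_t=(y-y_t)\,dt/(1-t)+d\tilde W_t$, and
$$y_t\sim\mathcal N\big((1+t)y/2,\ v_t\big),\qquad v_t=(1-t^2)/2.$$
Since $\tau\le1-t\le2\tau$ on $\mathcal I$, the variable $U$ is $O(\tau^{3/2}|y|)$ plus a variable of sub-Gaussian norm $O(\tau)$. Expanding the exponential gives the first claim, with $u(y)=\mathbb E[U\mid y_1=y]$. This is linear in $\beta$.

Gaussian integration by parts yields
$$u(y)=-\int_{\mathcal I}\beta_t\,\frac{v_t}{1-t}\,e^{-v_t/(2\tau)}\cos\frac{(1+t)y}{2\sqrt\tau}\,dt+O(\tau^{3/2}|y|).$$
Substituting $v_t=(1-t)(1+O(\tau))$ and $(1+t)/2=1+O(\tau)$ completes the proof. ∎
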